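# A short convergence proof for differentially private Nash equilibrium seeking in stochastic aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and He (Automatica 142, 2022, 110440) proposed a gradient-perturbation algorithm for private Nash equilibrium seeking in stochastic aggregative games. This paper derives its almost sure convergence and its mean square rates from a single drift inequality. The setting is theirs: compact convex strategy sets, bounded unbiased sampled gradients with Lipschitz means, and jointly connected undirected graphs with doubly stochastic weights bounded below. Strict monotonicity and non-increasing stochastic approximation step sizes give almost sure convergence. Strong monotonicity with modulus $m$ gives the rate $O(k^{-\gamma})$ for step sizes $k^{-\gamma}$ with $0<\gamma<1$. For step sizes $1/k$ it gives $O(k^{-p})$ for every $0<p\le1$ with $p<2m$. One consensus round per iteration suffices. The proof adds to the squared error a finite sum of norms of the tracking error, weighted by the step size, and the network estimate it needs is proved in full.

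**Keywords:** Differential privacy; Stochastic aggregative games; Distributed algorithms; Stochastic approximation; Lyapunov function

## 1. Introduction

In an aggregative game, a player's loss depends on the other players only through the sum of all strategies. Without a coordinator, the players must estimate this sum by talking to their neighbors, and their messages may reveal private data. Wang, Zhang and He (2022), cited below as WZH, protect the data by adding Gaussian noise to the sampled gradients. Their main result is that the players still reach the Nash equilibrium. Convergence is almost sure (WZH, Theorem 4.2), and the mean square rate is as fast as $O(1/k)$ if iteration $k$ uses $k+1$ consensus rounds (WZH, Theorem 4.3).

The established method for such results is that of Koshal, Nedić and Shanbhag (2016). It quotes a geometric estimate for products of weight matrices, expands the tracking error over the whole past, and bounds the resulting convolution. WZH follow this method, and import a further tracking estimate from Lei and Shanbhag (2020) for the rate. Wang, Yi and Chen (2022) obtain $O(1/k)$ with one round per iteration for a different, extrapolated algorithm, again through a convolution bound. Lei, Shanbhag and Chen (2023) use the same geometric estimate for a regularized algorithm.

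The closest work in method is Alghunaim (2026), on gradient tracking for optimization with a constant step size. Assuming contraction over windows, it builds a quadratic norm from an infinite series of future disagreements, and adds a step-size multiple of the squared norm to the error. Summing along future trajectories is a classical converse Lyapunov idea, and finite sums are also known (Geiselhart, Gielen, Lazar and Wirth, 2014). The sum used here is finite and of degree one. The tracking error enters the strategy recursion linearly, so this sum cancels it directly, without Young's inequality or second moments of the tracking error.

The contributions are as follows. All are under the assumptions of Section 2.

(i) Theorems 4.2 and 4.3 of WZH are proved at full strength from one inequality (Lemma 3.3). The argument uses no lemma of WZH and no outside result on consensus. The only limit theorem quoted is that a nonnegative supermartingale converges almost surely to a finite limit.

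(ii) Under strong monotonicity, the same proof gives more. The number of consensus rounds is arbitrary. For step sizes $1/k$, the rate $O(1/k)$ holds for $m>1/2$ rather than $m>1$.

(iii) Two companion results receive short proofs: the privacy of each iteration, and the exponential rate for growing batches under a geometric mixing condition. For the latter we recover the rate of WZH but not their explicit prefactor. Their separate output-perturbation algorithm is not treated.

The table shows which steps are removed.

| Task | WZH | This paper |
|---|---|---|
| Network | Quoted geometric estimate (Lemma 3.2) | Contraction over one window, proved |
| Tracking error, almost sure case | Expansion over the past and convolution (Lemmas 4.1–4.3) | One shift of a finite sum |
| Tracking error, rate case | Second quoted estimate (Lemma 4.5) | Nothing further |
| Rate | Product and integral estimates in four cases | One induction |

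**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. For $y=(y_1,\dots,y_N)$ with $y_i\in\mathbb R^n$, put $|y|=\sum_i\|y_i\|$, and call $y$ *zero-sum* if $\sum_i y_i=0$. An $N\times N$ matrix acts blockwise on $y$, and $J=\frac1N\mathbf 1\mathbf 1^T$. A doubly stochastic matrix preserves $\sum_i y_i$ and does not increase $|y|$.

## 2. Preliminaries and problem formulation

### 2.1. The game and the network

Player $i\in\mathcal V=\{1,\dots,N\}$ chooses $x_i$ in a nonempty compact convex set $\mathcal X_i\subset\mathbb R^n$ to minimize $\mathbb E[f_i(x_i,\bar x,\xi_i)]$, where $\bar x=\sum_jx_j$. Let $\mathcal X=\prod_i\mathcal X_i$, and let $D>0$ bound the diameter of every $\mathcal X_i$.

Write $g_i(x_i,z,\xi_i)$ for the sampled gradient of player $i$ in its own strategy, evaluated with $z$ in place of the aggregate. Put $F_i(x_i,z)=\mathbb E[g_i(x_i,z,\xi_i)]$. The pseudo-gradient of the game is $\phi(X)=(F_i(x_i,\bar x))_{i\in\mathcal V}$.

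**Assumption 2.1.** The communication graphs $\mathcal G_k$ are deterministic and undirected, and each player is its own neighbor. For some $\bar z\geq1$, the union of $\mathcal G_{k+1},\dots,\mathcal G_{k+\bar z}$ is connected for all $k\ge0$. The weight matrix $\mathcal A_k$ is doubly stochastic. Its $(i,j)$ entry is at least $\eta>0$ if $i$ and $j$ are neighbors, and is zero otherwise.

**Assumption 2.2.** The map $\phi$ is continuous on $\mathcal X$. For some $L>0$, each $F_i(x_i,\cdot)$ with $x_i\in\mathcal X_i$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2.3.** The sampled gradients satisfy $\|g_i\|\le C$. Given the past, each batch average is an unbiased estimate of $F_i$ at the point where it is sampled.

**Assumption 2.4 (Strict monotonicity).** $(X-Y)^T(\phi(X)-\phi(Y))>0$ for distinct $X,Y\in\mathcal X$.

For the rates, Assumption 2.4 is strengthened as follows.

**Assumption 2.5 (Strong monotonicity).** For some $m>0$, $(X-Y)^T(\phi(X)-\phi(Y))\ge m\|X-Y\|^2$ for $X,Y\in\mathcal X$.

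Monotonicity makes each expected loss convex in the player's own strategy. Hence $X^*\in\mathcal X$ is a Nash equilibrium exactly when

$$h(X):=(X-X^*)^T\phi(X)\ \ge\ (X-X^*)^T\big(\phi(X)-\phi(X^*)\big)\quad\text{for all }X\in\mathcal X, \tag{1}$$

that is, when $(X-X^*)^T\phi(X^*)\ge0$ on $\mathcal X$. Equivalently, $X^*=\Pi_{\mathcal X}(X^*-\alpha\phi(X^*))$ for $\alpha>0$. Brouwer's theorem gives such a point, and Assumption 2.4 makes it unique.

By (1), the continuous function $h$ is positive on $\mathcal X\setminus\{X^*\}$. Under Assumption 2.5, $h(X)\ge m\|X-X^*\|^2$.

### 2.2. Differential privacy

**Definition 2.1.** Two batches are *adjacent* if they differ in one sample. A randomized map $\mathcal R$ is *$(\epsilon,\delta)$-differentially private* if

$$\mathbb P\{\mathcal R(\mathcal D)\in\Upsilon\}\le e^\epsilon\,\mathbb P\{\mathcal R(\mathcal D')\in\Upsilon\}+\delta$$

for all adjacent batches $\mathcal D,\mathcal D'$ and all measurable sets $\Upsilon$.

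## 3. The input-perturbation algorithm

The following is Algorithm 2 of WZH, in stacked form.

> **Algorithm 1.** Fix deterministic step sizes $\alpha_k\ge0$, batch sizes $S_k\ge1$ and round counts $\tau_k\ge1$.
>
> **Initialization.** $\widehat V_0=X_0\in\mathcal X$.
>
> **Consensus.** $V_k=W_k\widehat V_k$, where $W_k$ is the product of the weight matrices of $\tau_k$ rounds.
>
> **Strategy update.**
> $$G_{i,k}=\frac1{S_k}\Big(\sum_{\iota=1}^{S_k}g_i(x_{i,k},Nv_{i,k},\xi^\iota_{i,k})+n_{i,k}\Big),$$
> $$X_{k+1}=\Pi_{\mathcal X}(X_k-\alpha_kG_k),\qquad \widehat V_{k+1}=V_k+X_{k+1}-X_k .$$
> The noise $n_{i,k}\sim\mathcal N(0,\sigma^2I)$ is independent of the past and of the current samples.

**Remark 3.1.** The graph may stay fixed during an iteration, so that $W_k=\mathcal A_k^{\tau_k}$, or it may advance at every round. In both cases, the graphs used in iterations $k+1,\dots,k+\bar z$ have a connected union. Theorems 3.2 and 3.3 need only this property and cover both conventions.

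### 3.1. Privacy analysis of Algorithm 1

The next statement is Theorem 4.1 of WZH, an instance of the Gaussian mechanism (Dwork and Roth, 2014). The proof uses the moment bound of Canonne, Kamath and Steinke (2020). The convergence analysis does not depend on it.

**Theorem 3.1.** *Let $\|g_i\|\le C$, $0<\epsilon\le1$ and $0<\delta<1$. Put $c=\sqrt{2\ln(1.25/\delta)}$ and $\sigma=2Cc/\epsilon$. Given the past, each iteration of Algorithm 1 is $(\epsilon,\delta)$-differentially private in each player's current batch.*

**Proof.** The batch affects the iteration only through $S_kG_{i,k}$. For adjacent batches, this vector has Gaussian laws $P,P'$ with covariance $\sigma^2I$ and means at most $2C$ apart. Under $P$, the variable $\Lambda=\ln(dP/dP')$ is therefore $\mathcal N(s^2/2,s^2)$ with $s\le\epsilon/c$.

For $\lambda>0$ and $t\ge0$ we have $e^{\lambda t}\ge1+\lambda(1-e^{-t})\ge(1+\lambda)(1-e^{-t})$. Taking $\lambda=c^2/\epsilon$ gives

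$$P(\Upsilon)-e^\epsilon P'(\Upsilon)\le\mathbb E\big[(1-e^{\epsilon-\Lambda})_+\big]\le\frac{\mathbb E[e^{\lambda(\Lambda-\epsilon)}]}{1+\lambda}=\frac{e^{\lambda(\lambda+1)s^2/2-\lambda\epsilon}}{1+\lambda}\le\frac{e^{(1-c^2)/2}}{1+c^2}.$$

Since $c^2>0.44$, the right side is at most $\delta\sqrt e/(1.25\cdot1.44)<\delta$. □

### 3.2. Convergence analysis of Algorithm 1

From now on $\sigma\ge0$ is arbitrary, so every privacy level is covered. Put

$$H=N\bar z,\qquad \beta=N\eta^{N-1},\qquad K=H/\beta .$$

The first lemma concerns the network alone. Its entry bound is due to Chazelle (2011) and Touri and Nedić (2014), and its last step is Doeblin's classical argument.

**Lemma 3.1.** *Under Assumption 2.1, for every $k\ge0$ and every zero-sum $y$,*

$$|W_{k+H}\cdots W_{k+1}\,y|\le(1-\beta)|y| .$$

**Proof.** Let $\Psi=W_{k+H}\cdots W_{k+1}$. Compute a column of $\Psi$ by applying the rounds one at a time to a coordinate vector. The support never shrinks, since the diagonal weights are positive. Each round is of one of two kinds.

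- No edge leaves the support. Then the support is unchanged, and each entry on it becomes an average of entries on it. The least positive entry does not decrease.
- Some edge leaves the support. Then the support grows, and the least positive entry is at least $\eta$ times its previous value.

The second kind occurs at most $N-1$ times. Until the support is all of $\mathcal V$, it occurs at least once in every $\bar z$ iterations. Hence every entry of $\Psi$ is at least $\eta^{N-1}$.

The matrix $\Psi-\beta J$ is thus nonnegative with column sums $1-\beta$, and it agrees with $\Psi$ on zero-sum vectors. □

Define the tracking error $d_k=V_k-JX_k$. Since $W_{k+1}J=J$, the algorithm gives

$$d_{k+1}=W_{k+1}\big(d_k+(I-J)(X_{k+1}-X_k)\big),\qquad d_0=W_0(I-J)X_0 . \tag{2}$$

By induction, every $d_k$ is zero-sum. Now add up the errors that would be seen over one window if the players stopped moving:

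$$Q_k=\frac1\beta\Big(|d_k|+|W_{k+1}d_k|+\dots+|W_{k+H-1}\cdots W_{k+1}d_k|\Big).$$

**Lemma 3.2.** *Under Assumption 2.1,*

$$Q_k\le K|d_k|,\qquad Q_{k+1}\le Q_k-|d_k|+2K|X_{k+1}-X_k| . \tag{3}$$

**Proof.** Each of the $H$ terms in the parentheses is at most $|d_k|$, which gives the first bound. For the second, substitute (2) into $Q_{k+1}$ and use $|(I-J)y|\le2|y|$:

$$\begin{aligned}\beta Q_{k+1}&\le\sum_{t=1}^H|W_{k+t}\cdots W_{k+1}d_k|+2H|X_{k+1}-X_k|\\&=\beta Q_k-|d_k|+|W_{k+H}\cdots W_{k+1}d_k|+2H|X_{k+1}-X_k| .\end{aligned}$$

Apply Lemma 3.1 and divide by $\beta$. □

Write $\mathbb E_k$ for expectation given $X_0,\dots,X_k$. With $b=2NLD$, put

$$r_k=\|X_k-X^*\|^2,\qquad U_k=r_k+2b\alpha_kQ_k,\qquad \psi_k=2h(X_k)+b|d_k| .$$

By (2) and compactness, each of these is a bounded function of $X_0,\dots,X_k$. All three are nonnegative under Assumption 2.4.

**Lemma 3.3.** *If Assumptions 2.1–2.4 hold and $\alpha_k$ is non-increasing, then*

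$$\mathbb E_k[U_{k+1}]\le U_k-\alpha_k\psi_k+B\alpha_k^2, \tag{4}$$

*where $B=N\Gamma^2+4bKN\Gamma$ and $\Gamma=\sqrt{C^2+n\sigma^2}$.*

**Proof.** By Assumption 2.3, $\mathbb E_k[\|G_{i,k}\|^2]\le\Gamma^2$ and $\mathbb E_k[G_{i,k}]=F_i(x_{i,k},Nv_{i,k})$. By Assumption 2.2, this mean is within $NL\|d_{i,k}\|$ of $\phi_i(X_k)$.

Projection is non-expansive, so $r_{k+1}\le\|X_k-X^*-\alpha_kG_k\|^2$. Expanding the square and using $\|x_{i,k}-x_i^*\|\le D$ gives

$$\mathbb E_k[r_{k+1}]\le r_k-2\alpha_kh(X_k)+b\alpha_k|d_k|+N\Gamma^2\alpha_k^2 . \tag{5}$$

Non-expansiveness also gives $|X_{k+1}-X_k|\le\alpha_k|G_k|$. Hence, by (3),

$$\mathbb E_k[Q_{k+1}]\le Q_k-|d_k|+2KN\Gamma\alpha_k . \tag{6}$$

Add $2b\alpha_k$ times (6) to (5), and use $\alpha_{k+1}\le\alpha_k$. □

Both convergence theorems follow from (4), by the standard arguments of Robbins and Siegmund (1971) and Chung (1954). We write them out.

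**Theorem 3.2.** *Let Assumptions 2.1–2.4 hold. Let $\alpha_k$ be non-increasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then $X_k\to X^*$ almost surely, for any $\tau_k\ge1$, $S_k\ge1$ and $\sigma\ge0$.*

**Proof.** By (4), the process

$$U_k+\sum_{j<k}\alpha_j\psi_j+B\sum_{j\ge k}\alpha_j^2$$

is a nonnegative supermartingale, so it has a finite limit almost surely. On that event, $\sum_j\alpha_j\psi_j<\infty$ and $U_k$ converges.

Since $\sum_j\alpha_j=\infty$, there is a subsequence along which $\psi_k\to0$. Along it, $|d_k|\to0$ and $h(X_k)\to0$. The set $\mathcal X$ is compact, and $h$ is continuous and vanishes only at $X^*$, so $r_k\to0$ along the subsequence as well. By (3), so does $U_k\le r_k+2bK\alpha_0|d_k|$.

The limit of $U_k$ is therefore $0$, and $r_k\le U_k$. □

**Theorem 3.3.** *Let Assumptions 2.1–2.3 and 2.5 hold. Let $\alpha_0=1$ and $\alpha_k=k^{-\gamma}$ for $k\ge1$, where $0<\gamma\le1$. Let $0<p\le\gamma$, and if $\gamma=1$ suppose also that $p<2m$. Then, for any $\tau_k\ge1$, $S_k\ge1$ and $\sigma\ge0$,*

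$$\mathbb E[\|X_k-X^*\|^2]=O(k^{-p}).$$

**Proof.** Choose $k_0\geq 1$ and $a>0$ such that, for all $k\ge k_0$,

$$4mK\alpha_k\le1\qquad\text{and}\qquad 2m-a\ge pk^{\gamma-1}.$$

For these $k$, strong monotonicity and (3) give

$$2mU_k\le2h(X_k)+4mK\alpha_k\,b|d_k|\le\psi_k .$$

By (4), the numbers $u_k=\mathbb E[U_k]$ then satisfy

$$u_{k+1}\le(1-2mk^{-\gamma})u_k+Bk^{-2\gamma}.$$

The coefficient of $u_k$ is positive because $K\ge1$. Put $A=\max\{B/a,\ k_0^pu_{k_0}\}$. If $u_k\le Ak^{-p}$, then, since $p\le\gamma$,

$$u_{k+1}\le Ak^{-p}\big(1-(2m-a)k^{-\gamma}\big)\le Ak^{-p}(1-p/k)\le A(k+1)^{-p}.$$

The last step is Bernoulli's inequality. By induction, $\mathbb E[r_k]\le u_k\le Ak^{-p}$ for all $k\ge k_0$. □

**Remark 3.2.** Theorem 4.2 of WZH is the case $\tau_k=S_k=1$ of Theorem 3.2.

Their Theorem 4.3 takes $\tau_k=k+1$ and $S_k=1$. It asserts $O(k^{-\gamma})$ for $\frac12<\gamma<1$, which is the case $p=\gamma$ of Theorem 3.3. For $\gamma=1$, it asserts $O(k^{-m})$, $O(k^{-1}\ln k)$ or $O(k^{-1})$ according as $m<1$, $m=1$ or $m>1$. All three follow from $p=\min\{m,1\}$, without the logarithm.

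The constant $K$ is exponential in $N$ and has not been optimized. Any sharper pair $(H,\beta)$ for which Lemma 3.1 holds can be used instead.

Finally, consider a constant step size with growing batches. Here we need the consensus step to become geometrically accurate: for some $\theta>0$ and $\rho\in(0,1)$,

$$|W_ky|\le\theta\rho^k|y|\qquad\text{for all $k\geq 0$ and all zero-sum }y. \tag{7}$$

If $\tau_k=k+1$ and the graph advances at every round, (7) follows by applying Lemma 3.1 to blocks of $H$ rounds. WZH rely on this kind of decay through their Lemma 4.5. It can fail if the graph stays fixed during an iteration, since a single $\mathcal A_k$ may be the identity.

**Theorem 3.4.** *Let Assumptions 2.1–2.3 and 2.5 and condition (7) hold, and let $\phi$ be $L_\phi$-Lipschitz. Suppose each batch average has conditional mean square error at most $\nu^2/S_k$. Let $\alpha_k=\alpha>0$ and $S_k=\lceil\alpha^{-2}q^{-(k+1)}\rceil$ with $q\in(0,1)$. Put $\kappa=1-2\alpha m+\alpha^2L_\phi^2$. Then*

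$$\mathbb E[\|X_k-X^*\|^2]=O(\mu^k)\qquad\text{whenever }\mu>\kappa\text{ and }\mu\ge\max\{\rho,q\}.$$

**Proof.** We may assume that $\mathcal X$ is not a single point, so that $m\le L_\phi$ and $\kappa\ge0$. By (2) and (7),

$$|d_{k+1}|\le\theta\rho^{k+1}(|d_k|+2ND).$$

So $|d_k|$ is bounded, and then $|d_k|=O(\rho^k)$, with deterministic constants. Consequently $\|\mathbb E_k[G_k]-\phi(X_k)\|=O(\rho^k)$. The conditional variance of $G_k$ is at most $N(\nu^2+n\sigma^2)/S_k=O(q^k)$.

The vector $Y_k=X_k-X^*-\alpha(\phi(X_k)-\phi(X^*))$ is bounded and satisfies $\|Y_k\|^2\le\kappa r_k$. Since $X^*=\Pi_{\mathcal X}(X^*-\alpha\phi(X^*))$, there is a constant $B'$ with

$$\mathbb E_k[r_{k+1}]\le\mathbb E_k\big[\|Y_k-\alpha(G_k-\phi(X_k))\|^2\big]\le\kappa r_k+B'\mu^k .$$

Induction gives $\mathbb E[r_k]\le\max\{\mathbb E[r_0],\,B'/(\mu-\kappa)\}\,\mu^k$. □

**Remark 3.3.** The constant $C_0$ in Theorem 4.4 of WZH exceeds $\kappa$. Under (7), the choice $\mu=\max\{C_0,\rho,q\}$ therefore gives their rate, with a different prefactor.

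## 4. Conclusion

For the input-perturbation algorithm of WZH, under Assumptions 2.1–2.4 and non-increasing step sizes, the function $\|X_k-X^*\|^2+2b\alpha_kQ_k$ satisfies the same kind of one-step inequality as the squared error of a centralized stochastic gradient method. Almost sure convergence for stochastic approximation step sizes follows from that inequality, as do the polynomial rates under strong monotonicity. Neither result needs a growing number of consensus rounds. As in WZH, the privacy guarantee concerns one iteration at a time, and no bound on the cumulative privacy loss is claimed.
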